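\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Near-optimal convergence of stochastic gradient descent with non-monotone adaptive preconditioning for convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Practical preconditioners for stochastic gradient descent are moving averages of noisy, biased Hessian approximations. They are not monotone and need not converge, so the usual analysis for convex functions breaks down. The descent lemma gives only $\varepsilon^{-3}$ iterations, against the optimal $\varepsilon^{-2}$. This paper proves that the unmodified method nevertheless needs only $\widetilde O(\varepsilon^{-2})$ iterations, provided that the Hessian approximation is Lipschitz continuous in the point. The bound holds with high probability for the last iterate. It allows a bias of constant size and any length of memory, from no averaging to uniform averaging. Lipschitz continuity is the exact threshold: for $\nu$-H\"older approximations the worst-case complexity is $\widetilde\Theta(\varepsilon^{-(3+\nu)/(1+\nu)})$. For functions with Lipschitz Hessian, the guarantee is independent of the Lipschitz constant of the gradient.
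\end{abstract}

\section{Introduction}

The use of preconditioning in linear algebra is surveyed in \cite{benzi}. Our subject is its use in the problem
\begin{equation}
\min_{x\in\mathbb{R}^d} f(x),
\end{equation}
where $f$ is smooth and convex, and only unbiased estimates $g_t$ of $\nabla f(x_t)$ are available. Sub-sampled Newton, Gauss--Newton and natural gradient methods, and diagonal scaling by the Jacobi or Hutchinson estimate \cite{jahani,sadiev}, all make the step
\begin{equation}\label{eq:step}
x_{t+1}\leftarrow x_t-\alpha P_t^{-1}g_t ,
\end{equation}
where $P_t$ is built from curvature samples at recent iterates. For constant $P_t$, accuracy $\varepsilon$ takes $O(\varepsilon^{-2})$ iterations, which is optimal \cite{ny,lan}. We ask whether this rate survives when $P_t$ keeps changing.

For strongly convex functions, or for finding stationary points, bounds on the spectrum of $P_t$ are enough, because $f$ itself is an adequate potential \cite{byrd,sadiev}. For convex functions this potential gives only $O(\varepsilon^{-3})$, by a recursion of the kind used in \cite{bach}. The potential behind the optimal rate is $\|x_t-x^*\|_{P_t}^2$, and it yields an error of order
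\begin{equation}\label{eq:classical}
\frac{1+\sum_{t<T}\|P_{t+1}-P_t\|}{\alpha T}+\alpha .
\end{equation}
Existing theory therefore requires the changes of the metric to be summable \cite{combettes} or monotone \cite{duchi,reddi}. Curvature estimates are neither. Even if $P_t$ is a deterministic Lipschitz function of $x_t$, gradient noise makes the sum in \eqref{eq:classical} of order $\alpha T$, and the bound does not tend to zero. A Bregman potential is not available either, since the preconditioner is generally not the Hessian of any function.

Pasechnyuk, Gasnikov and Tak\'a\v{c} \cite{pgt} proposed to analyse \eqref{eq:step} when $P_t$ is a moving average of biased stochastic Hessians. They sought the rate $O(1/\sqrt T)$ without the Lipschitz constant of the gradient. Their convex theorem requires the weight of the newest sample to be at least $1-(t+1)^{-2}$, and they left open how to relax this. Hessian averaging is well understood for strongly convex functions with exact gradients \cite{na}. Stochastic cubic Newton methods \cite{agafonov24,agafonov26} now attain optimal convex rates, but they add to the Hessian a multiple of the identity that grows at least as $\sqrt t$ and eventually dominates it. To our knowledge, nothing better than $O(\varepsilon^{-3})$ has been established for \eqref{eq:step} with a general non-monotone preconditioner that keeps adapting. This paper determines the correct exponent.

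\section{Theory}

Let $\|\cdot\|$ denote the Euclidean norm and the corresponding operator norm, and let $\|x\|_P^2:=\langle Px,x\rangle$. Let $f$ be convex and differentiable with minimiser $x^*$, and put $F:=f-f(x^*)$. We fix $\Delta, D>0$ such that
\begin{equation}\label{eq:level}
F(x_0)\le\Delta,\qquad \|x-x^*\|\le D\ \text{ whenever } F(x)\le\Delta .
\end{equation}
The remaining assumptions are needed only on the ball $\Ball:=\{x:\|x-x^*\|\le 6D\}$. There, $\nabla f$ is $L$-Lipschitz, and the gradient oracle is unbiased with light tails: for some $\sigma>0$,
\begin{equation}\label{eq:grad}
\E\, g(x,\xi)=\nabla f(x),\qquad \E\exp\big(\|g(x,\xi)-\nabla f(x)\|^2/\sigma^2\big)\le e .
\end{equation}
The Hessian approximation $H(x,\eta)$ is a symmetric positive-definite matrix. For all $x,y\in\Ball$ and all $\eta,\eta'$,
\begin{gather}
I\preceq H(x,\eta)\preceq\kappa I,\qquad \|H(x,\eta)-H(x,\eta')\|\le\Lambda,\label{eq:spectrum}\\
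\|H(x,\eta)-H(y,\eta)\|\le K\|x-y\|+\omega .\label{eq:modulus}
\end{gather}
The lower bound $I$ is a normalisation, and we may take $\Lambda\le\kappa$. Lipschitz approximations have $\omega=0$. Arbitrary ones satisfy \eqref{eq:modulus} with $K=0$ and $\omega=\kappa$. No relation between $H$ and $\nabla^2f$ is assumed.

Algorithm~\ref{alg} is stochastic gradient descent (SGD) with the Linear Averaged Preconditioning (LAP) of \cite{pgt}. Its averaging rates are deterministic and satisfy
\begin{equation}\label{eq:beta}
\beta_0=1,\qquad 0\le\frac1{\beta_{t+1}}-\frac1{\beta_t}\le1 .
\end{equation}
In words, the memory length $1/\beta_t$ never shrinks and grows by at most one per step. This covers $\beta_t=(t+1)^{-q}$ for every $q\in[0,1]$. It also covers the bias-corrected exponential average $\beta_t=\beta/(1-(1-\beta)^{t+1})$ for every $\beta\in(0,1]$.

\begin{algorithm}[h]
\caption{SGD with LAP \cite{pgt}}\label{alg}
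\begin{algorithmic}
\Require $x_0$, number of iterations $T$, step size $\alpha$, averaging rates $\beta_t$ with $\beta_0=1$
\For{$t=0,\dots,T-1$}
\State draw $\xi_t$ and $\eta_t$, independently of each other and of the past
\State $g_t\gets g(x_t,\xi_t)$, \quad $P_t\gets(1-\beta_t)P_{t-1}+\beta_tH(x_t,\eta_t)$
\State $x_{t+1}\gets x_t-\alpha P_t^{-1}g_t$
\EndFor
\Ensure $x_T$
\end{algorithmic}
\end{algorithm}

We begin with the upper bound, which does not depend on the averaging rates.

\begin{theorem}[Convergence rate of SGD with LAP]\label{th:upper}
There are constants $C_0,C_*$ depending only on $\kappa$ such that the following holds. Assume \eqref{eq:level}--\eqref{eq:beta}, let $\varepsilon\in(0,\Delta]$ and $p\in(0,1)$, and put $J:=\log_2\frac{4dT\Delta}{p\varepsilon}$. If
\begin{equation}\label{eq:T}
T\ge C_*J^{15}\left(\frac{LD^2}{\varepsilon}+\frac{(1+KD)\,\sigma^2D^2+\Lambda\sigma LD^3}{\varepsilon^2}+\frac{\omega^2\sigma^2LD^4}{\varepsilon^3}\right)
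\end{equation}
and $\alpha=C_0JD^2/(\varepsilon T)$, then $f(x_T)-f(x^*)\le4\varepsilon$ with probability at least $1-p$. If $\Lambda=0$, this holds for all deterministic $\beta_t\in[0,1]$ with $\beta_0=1$.
\end{theorem}

For Lipschitz $H$ the complexity is thus $\widetilde O(\varepsilon^{-2})$, where the tilde hides logarithms. If $H(\cdot,\eta)$ is $\nu$-H\"older with constant $K_\nu$, $\nu\in[0,1]$, then \eqref{eq:modulus} holds with $K=K_\nu r^{\nu-1}$ and $\omega=K_\nu r^\nu$ for every $r>0$. The choice $r=\varepsilon^{1/(1+\nu)}$ gives the complexity $\widetilde O(\varepsilon^{-(3+\nu)/(1+\nu)})$.

The proof uses a cancellation that \eqref{eq:classical} discards. Over $n$ steps the iterates move diffusively, by about $\alpha\sqrt n$, and a Lipschitz metric inherits this scale. The total effect of the changing metric is a discrete integral of one such path against the other. Young's inequality \cite{young} at its critical exponent bounds this integral by $\alpha^2n\log n$, whereas term-by-term estimates give $\alpha n$. The difficulty is that the diffusive bounds for the iterates and for the metric each require the other. We establish both on short time windows, and then show that the memory of the average cannot spoil most of the windows.

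Next we show that the dependence on the regularity of $H$ is real.

\begin{theorem}[Lower bound for SGD with LAP]\label{th:lower}
Let $a\in(0,1]$, $r\in(0,1/2]$ and $\varepsilon=ar/16$. There is an instance in $\mathbb R^2$ with $L=\sigma=1$, $D=5$, $\kappa=3$, $\Lambda=0$, $\Delta\ge\varepsilon$ and
\[
\|H(x)-H(y)\|\le a\min\{2,\|x-y\|/r\}
\]
with the following property. Run Algorithm~\ref{alg} with $\beta_t\equiv1$ and any step sizes $\alpha_t\in[0,1]$, which may depend on $f$ and on $\xi_0,\dots,\xi_{t-1}$. If $T\le1/(\varepsilon r^2)$, then $\E[f(\bar x)-f(x^*)]\ge\varepsilon$ for every convex combination $\bar x$ of $x_0,\dots,x_T$ with deterministic weights.
\end{theorem}

The choices $a=Kr$ and $a=\omega/2$ show that the terms $K/\varepsilon^2$ and $\omega^2/\varepsilon^3$ in \eqref{eq:T} are both necessary. The choice $a=r^\nu$ makes $H$ $\nu$-H\"older with constant $2$ and gives the lower bound $\Omega(\varepsilon^{-(3+\nu)/(1+\nu)})$. In this instance $F(x_T)\le3T$ always, so $F(x_T)>\varepsilon/2$ with probability at least $\varepsilon/(6T)$. The lower bound therefore also applies to guarantees that, like Theorem~\ref{th:upper}, are polylogarithmic in $1/p$.

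Together, the two theorems show that the worst-case error over $\nu$-H\"older approximations and schedules \eqref{eq:beta} is
\[
\widetilde\Theta\big(T^{-(1+\nu)/(3+\nu)}\big).
\]
It ranges from $T^{-1/3}$ for merely bounded approximations to $T^{-1/2}$, which is reached only at $\nu=1$.

Finally, when $H$ does approximate the Hessian, the Lipschitz constant of the gradient disappears.

\begin{corollary}[Rate without the Lipschitz constant of the gradient]\label{cor}
Let $f$ be convex, let $\nabla^2f$ and all $H(\cdot,\eta)$ be $M$-Lipschitz, and let $H(x,\eta)\succeq\mu I\succ 0$ and $\|H(x,\eta)-\nabla^2f(x)\|\le\sigma_H$ everywhere. Assume \eqref{eq:beta}, \eqref{eq:level} with radius $R$, and \eqref{eq:grad} everywhere with constant $\sigma_g$. Then, for $\varepsilon\le\Delta$, Algorithm~\ref{alg} with a suitable constant step size reaches accuracy $\varepsilon$ with probability $1-p$ in $\widetilde O(\varepsilon^{-2})$ iterations. The hidden constant depends only on $M,\mu,\sigma_H,\sigma_g,R$ and $\Delta$.
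\end{corollary}

\section{Practical example}

Consider logistic regression, $f(x)=\frac1n\sum_{i}\ell(\langle a_i,x\rangle)$ with $\ell(z)=\ln(1+e^{-z})$, $\|a_i\|\le1$ and bounded level sets. Take the damped Hessian of one random data point,
\[
H(x,i)=I+\mu^{-1}\ell''(\langle a_i,x\rangle)\,a_ia_i^\top .
\]
This is also the one-sample Gauss--Newton and Fisher matrix. Since $0\le\ell''\le1/4$ and $|\ell'''|\le1/10$, our assumptions hold with $\kappa=1+1/(4\mu)$, $\Lambda=1/(4\mu)$, $K=1/(10\mu)$ and $\omega=0$. With $\beta_t\equiv1$, the preconditioner typically changes by a constant amount at every step, so the bound \eqref{eq:classical} is of order $1/\alpha$. Theorem~\ref{th:upper} gives $\widetilde O(T^{-1/2})$, with fixed damping and batches of size one.

Diagonal scaling is covered in the same way. If $\nabla^2f$ is $M$-Lipschitz, the Jacobi estimate $\mu^{-1}\operatorname{diag}\nabla^2f(x)$, with diagonal entries clipped to $[1,\kappa]$, has $K=M/\mu$ and $\Lambda=\omega=0$. The clipped Hutchinson estimate $\mu^{-1}\operatorname{diag}(\eta\circ\nabla^2f(x)\eta)$, $\eta\in\{\pm1\}^d$, has $K=\sqrt d\,M/\mu$ and $\omega=0$.

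\section{Discussion}

The results answer the question of \cite{pgt} about convex functions in two ways.
\begin{enumerate}
\item The averaging rates need not tend to $1$, and they need not be small. One bound holds for all schedules \eqref{eq:beta}.
\item What matters is how the bias of $H$ depends on the point. The instance of Theorem~\ref{th:lower} has a Lipschitz Hessian and $\|H-\nabla^2f\|\le3$. Hence a bound on $\sigma_H$ alone, as assumed in \cite[Theorem~2]{pgt}, cannot give the rate $T^{-1/2}$ at $\beta_t\equiv1$.
\end{enumerate}

Theorem~\ref{th:upper} treats unconstrained problems with bounded level sets and light-tailed noise. We have not optimised the power of $J$ or the dependence on $\kappa$, and we do not know whether the term with $\Lambda$ is necessary. The lower bound is proved for $\beta_t\equiv1$, so it does not exclude that slow averaging helps when $\nu<1$.

\appendix
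\section{Proofs}

Below, $C$ denotes constants that depend only on $\kappa$ and may change from line to line. Convexity and \eqref{eq:level} give
\begin{equation}\label{eq:dist}
\|x-x^*\|\le D\max\{1,F(x)/\Delta\}.
\end{equation}
Also $\Delta\le LD^2/2$, because $F(x)\le\frac L2\|x-x^*\|^2$ on $\Ball$.

Outside $\Ball$ we replace $g$ by $\nabla f$, and $H(x,\eta)$ by its value at the projection of $x$ onto $\Ball$. Then \eqref{eq:grad}--\eqref{eq:modulus} hold everywhere. On the event of Lemma~\ref{lem:reg} the iterates will be shown to stay in $\Ball$, so the replacement does not affect them.

For a sequence $z$ on an integer interval $I$, let $\osc(z;I):=\max_{k,l\in I}\|z_k-z_l\|$, and define
\[
[z]_I:=\max_{t_0<\dots<t_n\text{ in }I}\Big(\sum_i\|z_{t_{i+1}}-z_{t_i}\|^2\Big)^{1/2},\qquad
W_N(z):=\max\sum_{i}[z]_{I_i}.
\]
The second maximum is over families of at most $N$ intervals that overlap only at endpoints. We use the following immediate properties.
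\begin{itemize}
\item Both quantities are seminorms and are at most the length $\sum_k\|z_{k+1}-z_k\|$.
\item $[z]_{[a,c]}\le[z]_{[a,b]}+[z]_{[b,c]}$.
\item If $\|z_k-z_l\|\le h\sqrt{|k-l|}$ on $[a,b]$, then $[z]_{[a,b]}\le h\sqrt{b-a}$.
\item $W_N(z\circ\pi)\le W_N(z)$ for every non-decreasing map $\pi$ of the time interval into itself.
\end{itemize}

\begin{lemma}[Concentration {\cite[Theorem 2.1]{jn}, \cite[Theorem 7.1]{tropp}}]\label{lem:conc}
Let $Y_i$ be martingale differences, let $c_i$ be constants, and put $v^2=\sum_ic_i^2$. Let $\lambda\ge0$.
If $Y_i\in\mathbb R^d$ and $\E[\exp(\|Y_i\|^2/c_i^2)\mid\mathrm{past}]\le e$, then $\|\sum_iY_i\|>\sqrt2(1+\lambda)v$ has probability at most $e^{-\lambda^2/3}$.
If the $Y_i$ are symmetric $d\times d$ matrices with $\|Y_i\|\le c_i$, then $\|\sum_iY_i\|>\lambda v$ has probability at most $2de^{-\lambda^2/8}$.
\end{lemma}

\begin{lemma}[Critical case of Young's inequality \cite{young}]\label{lem:young}
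Let $y,z$ be sequences in normed spaces with a bilinear product such that $\|y\cdot z\|\le\|y\|\|z\|$. Then
\[
\Big\|\sum_{k=a}^{b-1}(y_k-y_a)\cdot(z_{k+1}-z_k)\Big\|\le\lceil\log_2(b-a)\rceil\,[y]_{[a,b-1]}\,[z]_{[a,b]} .
\]
\end{lemma}
\begin{proof}
Call the sum $\Sigma(a,b)$. Then $\Sigma(a,a+1)=0$, and $\Sigma(a,b)=\Sigma(a,c)+\Sigma(c,b)+(y_c-y_a)\cdot(z_b-z_c)$ for $a<c<b$. Bisect repeatedly. There are $\lceil\log_2(b-a)\rceil$ levels, and by the Cauchy--Schwarz inequality each contributes at most $[y][z]$.
\end{proof}

We have $P_k=\sum_{i\le k}w_{k,i}H(x_i,\eta_i)$, where the weights $w_{k,i}:=\beta_i\prod_{l=i+1}^k(1-\beta_l)$ sum to one. Let $\tau_k$ be the total variation distance between the lag distributions $(w_{k,k-q})_{q\ge0}$ and $(w_{k+1,k+1-q})_{q\ge0}$.

\begin{lemma}[Averaging weights]\label{lem:weights}
Under \eqref{eq:beta}, $w_{k,i}\le\min\{\beta_k,(k-i+1)^{-1}\}$ and $\sum_{k\le T-2}\tau_k\le J^2$.
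\end{lemma}
\begin{proof}
Since $1/\beta_l\le1/\beta_i+l-i$, a telescoping product gives $w_{k,i}\le(1/\beta_i+k-i)^{-1}$. This implies the first claim. In particular, $\sum_{k<T}w_{k,i}\le1+\ln T\le J$.

Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$. The variable $\ell_k:=\min\{q:U_q\le\beta_{k-q}\}$ has the $k$-th lag distribution. As $\beta$ is non-increasing, $\ell_{k+1}\ne\ell_k$ requires $U_q>\beta_{k+1-q}$ at $q=\ell_k$. Hence
\[
\tau_k\le\sum_iw_{k,i}(1-\beta_{i+1}/\beta_i)\le\sum_iw_{k,i}\ln(\beta_i/\beta_{i+1}).
\]
The sum over $k$ is at most $J\ln(1/\beta_{T-1})\le J\ln T$.
\end{proof}

Put $A_k:=P_k^{-1}$ and $u_k:=-\alpha A_k(g_k-\nabla f(x_k))$, so that
\[
x_{k+1}=x_k-\alpha A_k\nabla f(x_k)+u_k,\qquad \kappa^{-1}I\preceq A_k\preceq I .
\]
Define
\[
m:=\lfloor(72\kappa^2\alpha L)^{-1}\rfloor,\qquad \gamma:=\alpha m,\qquad S:=\lfloor T/m\rfloor .
\]
For large $C_*$, \eqref{eq:T} gives $m\ge1$, so $(144\kappa^2)^{-1}\le\gamma L\le(72\kappa^2)^{-1}$. Since $\alpha T\ge D^2/\Delta\ge\gamma$, we have $S\ge1$ and $\alpha T/2\le\gamma S\le\alpha T$.

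For $0\le j<S$, \emph{block} $j$ is the set of times $\{jm,\dots,(j+1)m-1\}$. A \emph{group} is a union of consecutive blocks. The next lemma splits $A_k$ into a part $Z_k$ that averages out within a block and a part $B_k$ that is as regular as the iterates. Given the splitting and a number $\zeta$, we measure the variation of the metric by
\[
\Theta(a,b):=2\max\Big(\sum_{\G}\osc(B;\G)^2\Big)^{1/2}+2J\zeta\sqrt{b-a}.
\]
The maximum is over families of disjoint groups $\G$ formed from the blocks $a,\dots,b-1$.

\begin{lemma}[Regularity of the preconditioner]\label{lem:reg}
Let $s:=C\alpha J\sigma^2$ and $\zeta:=CJ\Lambda/\sqrt m$ with $C$ large enough. There is a splitting $A_k=B_k+Z_k$, $k<Sm$, such that with probability at least $1-p$:
\begin{enumerate}
\item[(a)] $\|\sum_{k\in I}u_k\|^2\le\alpha s|I|$ for every interval $I\subseteq[0,T-1]$;
\item[(b)] $\|\sum_{k\in I}Z_k\|\le\zeta\sqrt{m|I|}$ for every interval $I$ inside a block;
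\item[(c)] for all $0=a_0<\dots<a_N\le S$, with $W_N(x)$ computed on $[0,a_Nm]$,
\[
\sum_{i=1}^N\Theta(a_{i-1},a_i)\le C\big(KW_N(x)+(\omega+J\zeta)\sqrt{NS}+J^2\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:conc} at most $3T^2$ times with $\lambda=4\sqrt J$. The total failure probability is at most $6dT^2e^{-2J}\le p$. The $u_k$ are martingale differences because $\xi_k$ is independent of $(x_k,A_k)$, and this gives (a).

Put $\bar H(y):=\E H(y,\eta)$, and recall that inversion is $1$-Lipschitz on $\{P\succeq I\}$. Call a time $k$ \emph{fast} if $\beta_k\ge J/m$, and \emph{slow} otherwise. The fast times form an initial segment. For a group $\G$, let $\bar\G$ be $\G$ together with the next time index.

\emph{Slow times.} Put $Z_k:=0$ and $\widetilde B_k:=(\sum_iw_{k,i}\bar H(x_i))^{-1}$. The matrices $H(x_i,\eta_i)-\bar H(x_i)$ are martingale differences of norm at most $\Lambda$, and $\sum_iw_{k,i}^2\le\beta_k<J/m$. Lemma~\ref{lem:conc} gives $\|B_k-\widetilde B_k\|\le\zeta$.

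Now fix the trajectory. Mark each time $i$ independently with probability $\beta_i$, and let $\pi(k)$ be the last marked time not exceeding $k$. Then $\pi$ is non-decreasing, and $\pi(k)=i$ with probability $w_{k,i}$. Thus $\widetilde B_k^{-1}=\E_\pi\bar H(x_{\pi(k)})$, and every group of slow times satisfies
\begin{equation}\label{eq:slow}
\osc(B;\G)\le K\,\E_\pi\osc(x\circ\pi;\bar\G)+\omega+2\zeta .
\end{equation}

\emph{Fast times.} Here we freeze the point, as in the averaging method of stochastic approximation \cite{kushner}. For $k$ in block $j$, put $t_j:=\max\{0,(j-1)m\}$ and
\[
P_k(y):=\sum_{i=t_j}^kw_{k,i}H(y,\eta_i)+\sum_{i<t_j}w_{k,i}\bar H(y),\qquad
Z_k:=\big(P_k(y)^{-1}-\E[P_k(y)^{-1}]\big)\big|_{y=x_{t_j}} .
\]
The samples $\eta_i$, $i\ge t_j$, are independent of $x_{t_j}$. Let $I$ be an interval of fast times in the block. Changing one $\eta_i$ changes $\sum_{k\in I}Z_k$ by at most $\Lambda c_i$, where $c_i:=\sum_{k\in I}w_{k,i}\le J$ and $\sum_ic_i\le|I|$. Conditionally on $x_{t_j}$, Lemma~\ref{lem:conc} for the Doob martingale gives $\|\sum_{k\in I}Z_k\|\le4J\Lambda\sqrt{|I|}$. This proves (b).

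Let $M_k(y):=\E[(\sum_{i\le k}w_{k,i}H(y,\eta_i))^{-1}]$. It satisfies $\|M_k(y)-M_k(y')\|\le K\|y-y'\|+\omega$. Indexing the i.i.d.\ samples by their lag shows that $\|M_{k+1}(y)-M_k(y)\|\le\Lambda\tau_k$. For fast $k$ we have $\sum_{i<t_j}w_{k,i}\le e^{-m\beta_k}\le1/T$. Compare $P_k$ with $P_k(y)$, then $\E[P_k(y)^{-1}]$ with $M_k(y)$, and then $M_k(y)$ with $M_k(x_k)$, all at $y=x_{t_j}$. This gives
\[
\|B_k-M_k(x_k)\|\le2\big(K\osc(x;[t_j,k])+\omega+\kappa/T\big).
\]
With $\pi_1(k):=\max\{0,k-m\}$, every group of fast times therefore satisfies
\begin{equation}\label{eq:fast}
\osc(B;\G)\le5K\big(\osc(x;\bar\G)+\osc(x\circ\pi_1;\bar\G)\big)+5\omega+\frac{4\kappa}T+\Lambda\sum_{k:\,k,k+1\in\G}\tau_k .
\end{equation}

\emph{Summation.} Choose a maximising family of groups for each pair $(a_{i-1},a_i)$. At most one group overall contains both fast and slow times, and its oscillation is at most $C$. To the other groups apply \eqref{eq:slow}, \eqref{eq:fast} and Minkowski's inequality, and then sum over $i$. The terms with $K$ give at most
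\[
CK\big(W_N(x)+W_N(x\circ\pi_1)+\E_\pi W_N(x\circ\pi)\big)\le CKW_N(x).
\]
The terms with $\omega$ and $\zeta$ give at most $C(\omega+J\zeta)\sum_i\sqrt{a_i-a_{i-1}}\le C(\omega+J\zeta)\sqrt{NS}$. The rest is at most $CJ^2$ by Lemma~\ref{lem:weights}. This proves (c).

If $\Lambda=0$, declare every time slow. Then $B_k=\widetilde B_k$, and \eqref{eq:beta} is used only through $\beta_0=1$.
\end{proof}

The rest of the proof of Theorem~\ref{th:upper} is deterministic and takes place on this event. Write
\[
X_j:=x_{jm},\quad F_j:=F(X_j),\quad G_j:=\|\nabla f(X_j)\|,\quad \rho:=\sqrt{\gamma s},\quad r_j:=\gamma G_j+\rho .
\]
Let $U_j$ be the sum of $u_k$ over block $j$, let $\bar A_j$ be the average of $A_k$ over it, and put $Q_j:=\bar A_j^{-1}$. For large $C_*$, \eqref{eq:T} gives $2\kappa s\le\varepsilon$. Hence $\rho^2\le\gamma\Delta\le D^2/144$.

\begin{lemma}[One block]\label{lem:block}
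Suppose $\|X_j-x^*\|\le5D$. Then, for $k,l\in[jm,(j+1)m]$, we have $x_k\in\Ball$ and
\begin{gather}
\gamma\|\nabla f(x_k)\|\le2r_j,\qquad\|x_k-x_l\|\le3r_j\sqrt{|k-l|/m},\qquad r_j\le2\kappa(\|X_{j+1}-X_j\|+2\rho),\label{eq:inblock}\\
F_{j+1}\le F_j-\frac{\gamma G_j^2}{2\kappa}+2\kappa s .\label{eq:descent}
\end{gather}
Moreover, there is $e_j$ with $\|e_j\|\le(\osc(B;\mathrm{block}\ j)+J\zeta)\,r_j$ such that, for every $z$,
\begin{equation}\label{eq:threepoint}
\gamma(F_{j+1}-F(z))\le\tfrac12\|X_j-z\|_{Q_j}^2-\tfrac12\|X_{j+1}-z\|_{Q_j}^2+\langle U_j-e_j,Q_j(X_{j+1}-z)\rangle+2\rho^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $r=r_j$, $G=G_j$ and $v_k=\nabla f(x_k)$. Since $G\le5LD$, we have $2r\le D$. By induction on $k$ and Lemma~\ref{lem:reg}(a),
\[
\|x_k-X_j\|\le\gamma(G+2Lr)+\rho\le2r .
\]
So $x_k\in\Ball$ and $\gamma\|v_k\|\le2r$. It follows that $\|x_k-x_l\|\le2r|k-l|/m+\rho\sqrt{|k-l|/m}$, which gives the second bound in \eqref{eq:inblock}.

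Next, $X_{j+1}-X_j=-\gamma\bar A_j\nabla f(X_j)+q$ with $\|q\|\le2\gamma Lr+\rho$. Hence $\|X_{j+1}-X_j\|\ge r/(2\kappa)-2\rho$, which is the third bound. By smoothness,
\[
F_{j+1}\le F_j-\gamma G^2/\kappa+G\rho+4Lr^2 .
\]
Here $G\rho\le\gamma G^2/(4\kappa)+\kappa s$ and $4Lr^2\le(\gamma G^2+s)/(9\kappa^2)$. This proves \eqref{eq:descent}.

Let $\bar v$ be the average of $v_k$ over the block. Since the matrices $A_k-\bar A_j$ sum to zero,
\[
X_{j+1}-X_j=-\gamma\bar A_j\bar v+U_j-e_j,\qquad e_j:=\alpha\sum_k(A_k-\bar A_j)(v_k-v_{jm}).
\]
By Lemma~\ref{lem:reg}(b), $\|A_k-\bar A_j-Z_k\|\le\osc(B;\mathrm{block}\ j)+\zeta$. On the block, the partial sums of $Z_k$ have seminorm $[\,\cdot\,]$ at most $\zeta m$, and $[v]\le3Lr$. Lemma~\ref{lem:young} gives $\|\sum_kZ_k(v_k-v_{jm})\|\le3J\zeta mLr$. Together with $\gamma L\le1/72$, these bounds give the claim on $e_j$.

Finally, convexity and smoothness give $f(X_{j+1})-f(z)\le\langle v_k,X_{j+1}-z\rangle+\frac L2\|X_{j+1}-x_k\|^2$. Averaging over $k$,
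\[
\gamma(F_{j+1}-F(z))\le\langle X_j-X_{j+1}+U_j-e_j,\,Q_j(X_{j+1}-z)\rangle+\tfrac92\gamma Lr^2 .
\]
By \eqref{eq:inblock}, the last term is at most $\frac12\|X_{j+1}-X_j\|_{Q_j}^2+2\rho^2$. The three-point identity for $\|\cdot\|_{Q_j}^2$ now gives \eqref{eq:threepoint}.
\end{proof}

Put $\theta:=c/J^3$, where $c>0$ is small, depends only on $\kappa$, and is fixed later. The constants $C$ in the next lemma do not depend on $c$.

\begin{lemma}[One window]\label{lem:window}
Let $a<b$ and $\delta>0$ satisfy $\Theta(a,b)\le\theta$ and $s\le\theta^2\delta$. Suppose that $|F_j-F_a|\le\delta$ and $\|X_j-x^*\|\le5D$ for $a\le j\le b$. Then
\begin{gather}
[x]_{[am,bm]}\le C\sqrt{\gamma\delta(b-a)},\label{eq:w1}\\
F_b\le F_a+CJ^2\theta\delta,\label{eq:w2}\\
F_a\le2\delta+CD\sqrt{\frac{\delta}{\gamma(b-a)}} .\label{eq:w3}
\end{gather}
\end{lemma}
\begin{proof}
For $i<i'$, the norm $\|\bar A_i-\bar A_{i'}\|$ is at most $2\zeta$ plus the oscillation of $B$ over the blocks $i,\dots,i'$. Along an increasing sequence of indices, the even-numbered groups of this form are disjoint, and so are the odd-numbered ones. Hence $[\bar A]_{[a,b-1]}\le\theta$ and $[Q]_{[a,b-1]}\le\kappa^2\theta$.

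Fix $a\le a'<b'\le b$ and a point $z$. Put $n:=b'-a'$, $Y:=[X]_{[a',b']}$ and $R:=\max_{a'\le j\le b'}\|X_j-z\|$. We sum \eqref{eq:threepoint} over $a'\le j<b'$ and estimate three terms.
\begin{itemize}
\item The matrices $(X_j-z)(X_j-z)^\top$ have seminorm at most $2RY$ with respect to the nuclear norm. By Lemma~\ref{lem:young}, replacing $Q_j$ by $Q_{a'}$ in the squared norms costs at most $J\kappa^2\theta RY$. After this they telescope.
\item The vectors $Q_j(X_{j+1}-z)$ have norm at most $\kappa R$ and seminorm at most $\kappa Y+\kappa^2\theta R$. The partial sums of $U_j$ have seminorm at most $\rho\sqrt n$. By Lemma~\ref{lem:young} and $J\theta\le1$, the terms with $U_j$ sum to at most $C\rho\sqrt n(R+JY)$.
\item By the Cauchy--Schwarz inequality and \eqref{eq:inblock}, $\sum_j\|e_j\|\le\theta(\sum_jr_j^2)^{1/2}\le C\theta(Y+\rho\sqrt n)$.
\end{itemize}
Therefore
\begin{equation}\label{eq:energy}
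\gamma\sum_{j=a'+1}^{b'}(F_j-F(z))\le\tfrac12\|X_{a'}-z\|_{Q_{a'}}^2-\tfrac12\|X_{b'}-z\|_{Q_{a'}}^2+C\big(J\theta RY+\rho\sqrt n(R+JY)+\rho^2n\big).
\end{equation}

Put $h:=\sqrt{\gamma\delta}$, so that $\rho\le\theta h$. Let $h_*$ be the maximum of $\|X_{b'}-X_{a'}\|/\sqrt{b'-a'}$ over all pairs. For $z=X_{a'}$ we have $R\le Y\le h_*\sqrt n$, and \eqref{eq:energy} gives
\begin{equation}\label{eq:self}
\gamma\sum_{j=a'+1}^{b'}(F_j-F_{a'})+\tfrac12\|X_{b'}-X_{a'}\|^2\le CJ\theta(h_*^2+h^2)\,n .
\end{equation}
At a maximising pair, $F_j-F_{a'}\ge-2\delta$ yields $h_*^2/2\le2h^2+CJ\theta(h_*^2+h^2)$. For small $c$ this forces $h_*\le3h$. By \eqref{eq:inblock}, $r_j\le Ch$ for $a\le j<b$. So $\|x_k-x_l\|\le Ch\sqrt{|k-l|/m}$ on $[am,bm]$, which proves \eqref{eq:w1}.

For \eqref{eq:w2} we use the suffix averages of Shamir and Zhang \cite{shamir}. Let $\bar F_i$ be the average of $F_i,\dots,F_b$. Inequality \eqref{eq:self} for the pair $(i,b)$ gives $\bar F_{i+1}\le F_i+CJ\theta\delta$. Hence $\bar F_{i+1}\le\bar F_i+CJ\theta\delta/(b-i+1)$. Summing,
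\[
F_b=\bar F_b\le\bar F_{a+1}+CJ\theta\delta\ln(b-a)\le F_a+CJ^2\theta\delta .
\]

Finally, take $z=x^*$ and $(a',b')=(a,b)$ in \eqref{eq:energy}. Then $R\le5D$ and $Y\le3h\sqrt n$, and the two squared-norm terms together are at most $\kappa RY$. So $\gamma n(F_a-\delta)\le CDh\sqrt n+CJ\theta h^2n$, which gives \eqref{eq:w3} for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper} via counting windows]
The constants are chosen in the order $C_1$ (below), $C_0$, $c$, $C_*$. Put $\Gamma:=\theta^2\varepsilon/s$. Up to constant factors,
\[
\Gamma\asymp\frac{\varepsilon^2T}{J^8\sigma^2D^2},\qquad S\asymp\frac{JLD^2}{\varepsilon},\qquad\frac1m\asymp\frac{JLD^2}{\varepsilon T}.
\]
Thus \eqref{eq:T} implies
\begin{equation}\label{eq:Gamma}
\Gamma\ge C'\big(\theta^{-1}(J^2+KD)+\theta^{-2}(\omega+J\zeta)^2S\big),
\end{equation}
where $C'$ can be made as large as we wish by increasing $C_*$. In particular, $\Gamma\ge8$.

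It suffices to prove that $F_j\le5\Delta$ for all $j\le S$ and that $F_S\le3\varepsilon$. Indeed, the proofs of \eqref{eq:inblock} and \eqref{eq:descent} apply also to the last, shorter block, with the same $s$. So all iterates then lie in $\Ball$, and $F(x_T)\le F_S+2\kappa s\le4\varepsilon$.

\emph{Step 0: very small noise.} Suppose $\Gamma>D^2/(\gamma\varepsilon)$, that is, $s<\theta^2\gamma\varepsilon^2/D^2$. If $\varepsilon\le F_j\le2\Delta$, then $G_j\ge F_j/(2D)$ by convexity and \eqref{eq:dist}. For small $c$, \eqref{eq:descent} gives $F_{j+1}\le F_j-\gamma F_j^2/(16\kappa D^2)$, so $1/F_j$ grows by at least $\gamma/(16\kappa D^2)$. If $F_j<\varepsilon$, then $F_{j+1}\le2\varepsilon$. For $C_0\ge32\kappa$ it follows that $F_j\le2\Delta$ throughout and $F_S\le2\varepsilon$. From now on we assume
\begin{equation}\label{eq:case}
\gamma\varepsilon\le D^2/\Gamma,\qquad\text{and hence}\qquad\rho\le D/\Gamma .
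\end{equation}

\emph{Step 1: windows.} Put $E_j:=F_j+\varepsilon$. We build consecutive windows $[a,b]$, starting from $a=0$ and continuing while $a<S$ and $E_a\le4\Delta$. Given $a$, put
\[
\delta:=\frac{E_a}\Gamma,\qquad n_a:=\frac{C_1D^2}{\gamma\Gamma E_a}.
\]
Let $b>a$ be the first index at which one of the following holds:
\[
\text{(1) }|F_b-F_a|>\delta;\qquad\text{(2) }\Theta(a,b)>\theta;\qquad\text{(3) }b-a>n_a;\qquad\text{(4) }b=S.
\]
The \emph{type} of the window is the first item of this list that holds. Let $N$ be the number of windows, and $N_i$ the number of type $i$.

We have $s\le\theta^2\delta$, and $F_j\le5\Delta$ whenever $|F_j-F_a|\le\delta$. So, by \eqref{eq:dist}, Lemma~\ref{lem:window} applies to $[a,b-1]$ if $b-1>a$, and Lemma~\ref{lem:block} applies to block $b-1$. By \eqref{eq:w2} and \eqref{eq:descent},
\begin{equation}\label{eq:up}
F_b\le F_a+\iota\delta,\qquad\ln(E_b/E_a)\le\iota/\Gamma,\qquad\text{where }\iota:=CJ^2\theta\le1/4 .
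\end{equation}
For a window of type 3, Lemma~\ref{lem:window} applies to all of $[a,b]$, and \eqref{eq:w3} gives $F_a\le E_a(1/4+C/\sqrt{C_1})$. We fix $C_1\ge1$ so that the right side is less than $E_a/2$. Then every window of type 3 starts with $F_a<\varepsilon$. Put $C_0:=\max\{32\kappa,24C_1\}$.

\emph{Step 2: windows of type 1.} For each window put $\lambda:=\max\{0,\ln(E_a/E_b)\}$. Since $E_0\le2\Delta$ and $E_j\ge\varepsilon$, \eqref{eq:up} gives
\begin{equation}\label{eq:lambda}
\sum\lambda\le J+\iota N/\Gamma .
\end{equation}
By \eqref{eq:up}, a window of type 1 has $F_b<F_a-\delta$, so $\lambda\ge1/\Gamma$. Hence $N_1\le\Gamma J+N/4$.

\emph{Step 3: the size of the trajectory.} We claim that, on the time interval covered by the windows,
\begin{equation}\label{eq:W}
W_N(x)\le CD(N/\Gamma+J).
\end{equation}
Consider the last block of a window, and put $\varphi:=1/\Gamma+\lambda$. Since $F_{b-1}-F_b\le\delta+E_a\lambda$, \eqref{eq:descent} gives $\gamma G_{b-1}^2\le CE_a\varphi$. There are two cases.
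\begin{itemize}
\item If $F_a\ge\varepsilon$, then $F_{b-1}\ge E_a/4$. By convexity $G_{b-1}\ge E_a/(20D)$, so $\gamma G_{b-1}\le CD\varphi$.
\item If $F_a<\varepsilon$, then $(\gamma G_{b-1})^2\le C\gamma\varepsilon\varphi\le CD^2\varphi^2$ by \eqref{eq:case}.
\end{itemize}
In both cases $r_{b-1}\le CD\varphi$.

Write $x=x'+x''$, where $x'$ accumulates the increments $-\alpha A_k\nabla f(x_k)$ made in the last blocks of the windows. By \eqref{eq:inblock} and \eqref{eq:lambda}, the length of $x'$ is at most $\sum2r_{b-1}\le CD(N/\Gamma+J)$. On each window, \eqref{eq:w1} and \eqref{eq:case} give
\[
[x'']_{[am,bm]}\le C\sqrt{\gamma\delta n_a}+\rho\le CD/\Gamma .
\]
The windows cut any $N$ non-overlapping intervals into at most $2N$ pieces. So $W_N(x'')\le CDN/\Gamma$, and \eqref{eq:W} follows.

\emph{Step 4: windows of type 2.} By Lemma~\ref{lem:reg}(c), \eqref{eq:W}, and \eqref{eq:Gamma} with $C'$ large,
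\[
N_2\le\frac C\theta\Big(KD\big(N/\Gamma+J\big)+(\omega+J\zeta)\sqrt{NS}+J^2\Big)\le\frac{N+\Gamma J+\sqrt{N\Gamma}+\Gamma}8\le\frac N4+\Gamma J .
\]
Since $N\le N_1+N_2+N_3+1$, we obtain
\begin{equation}\label{eq:count}
N\le5\Gamma J+2N_3 .
\end{equation}

\emph{Step 5: conclusion.} Put $\bar n:=C_1D^2/(\gamma\Gamma\varepsilon)$, which is at least $1$ by \eqref{eq:case}. From $\alpha T/2\le\gamma S\le\alpha T$ we get
\[
12\Gamma J\le S/\bar n\le C_0\Gamma J .
\]
Windows of type 3 are longer than $\bar n/2$. So $N_3\le2C_0\Gamma J$, and \eqref{eq:count} gives $N\le C\Gamma J$. By \eqref{eq:up}, the increases of $\ln E$ over all windows sum to at most $\iota N/\Gamma\le CJ^3\theta=Cc$. We fix $c$ so that this is at most $\ln2$.

Consequently $E_b\le2E_0\le4\Delta$ at the end of every window. The construction therefore reaches $S$, and $F_j\le5\Delta$ for all $j\le S$. Each window has length at most $\bar n+1\le2\bar n$, so $N\ge6\Gamma J$. By \eqref{eq:count} there is a window of type 3. At its start $E_a<2\varepsilon$, so $E_S\le2E_a<4\varepsilon$ and $F_S\le3\varepsilon$.
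\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower} via a ratchet]
As in a Brownian ratchet \cite{reimann}, the metric will convert fluctuations in one coordinate into a drift of the other. Write $x=(u,y)$, take $x_0=(4,0)$, and let $\xi$ be uniform on $\{\pm1\}$. Define
\[
f(x)=\varepsilon\big(\sqrt{1+u^2}-1\big)+\frac{y^2}2,\qquad g(x,\xi)=\nabla f(x)+(0,\xi),\qquad H(x)=2\begin{pmatrix}1&b(y)\\ b(y)&1\end{pmatrix},
\]
where $b(y):=\frac a2\max\{-1,\min\{1,y/r\}\}$. The stated constants are valid with $\Delta=f(x_0)$.

Put $b=b(y_t)$, $\tau=\alpha_t/(2(1-b^2))\le2/3$ and $q=\partial_uf(x_t)\in[-\varepsilon,\varepsilon]$. The update is
\[
u_{t+1}=u_t-\tau\big(q-b(y_t+\xi_t)\big),\qquad y_{t+1}=y_t-\tau(y_t+\xi_t-bq).
\]
By induction, $|y_t|\le2$ and $|u_{t+1}-u_t|\le2$. In particular, $f(x_T)\le3T$.

Let $\psi(y):=\frac12\int_0^yb$. This function is convex, $0\le\psi(y)\le|y|/4$, and $\psi''=a/(4r)$ on $(-r,r)$. Put $\Phi_t:=u_t+\psi(y_t)$ and $\mathcal R:=\psi(y_{t+1})-\psi(y_t)-\psi'(y_t)(y_{t+1}-y_t)\ge0$. Conditionally on the past,
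\[
\E[\Phi_{t+1}-\Phi_t]=\tau\big(by_t/2-q(1-b^2/2)\big)+\E\mathcal R\ge\tau(by_t/2-\varepsilon)+\E\mathcal R .
\]
If $|y_t|\ge r/2$, then $by_t/2\ge ar/16=\varepsilon$, so this drift is non-negative.

If $|y_t|<r/2$, then $|y_{t+1}-y_t|\ge\tau/2$, and $\psi''=a/(4r)$ within distance $r/2$ of $y_t$. Hence $\mathcal R\ge a\tau\min\{\tau,r\}/(32r)$. For $\tau\ge r$ the drift is again non-negative, because $\varepsilon\le a/32$. For $\tau<r$ it is at least
\[
\frac{a\tau^2}{32r}-\varepsilon\tau\ge-\frac{8\varepsilon^2r}a=-\frac{\varepsilon r^2}2 .
\]

Thus $\E\Phi_t\ge4-1/2$ for all $t\le1/(\varepsilon r^2)$. Since $\psi(y_t)\le1/2$, we get $\E u_t\ge3$. The claim follows from $f(u,y)\ge\varepsilon(u-1)$ and $f(x^*)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor} via a change of norm]
Put $\mathcal T:=\nabla^2f(x^*)+\mu I$. If $F(x)\le\Delta$, Taylor's formula at $x^*$ gives
\[
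\|x-x^*\|_{\mathcal T}^2\le D_0^2:=2\Delta+MR^3/3+\mu R^2 .
\]
Put $q:=(\sigma_H+6MD_0/\sqrt\mu)/\mu$. On the set $\|x-x^*\|_{\mathcal T}\le6D_0$, both $H(x,\eta)$ and $\nabla^2f(x)$ are within $q\mu$ of $\nabla^2f(x^*)$. Together with $H\succeq\mu I$, this gives
\[
\mathcal T/(2+q)\preceq H(x,\eta)\preceq(1+q)\mathcal T,\qquad\nabla^2f(x)\preceq(1+q)\mathcal T .
\]
Algorithm~\ref{alg} is invariant under linear changes of variables, so we may apply Theorem~\ref{th:upper} in the norm defined by $\mathcal T/(2+q)$. With $\mu':=\mu/(2+q)$, its assumptions hold with
\[
\kappa=L=(2+q)^2,\quad D=\frac{D_0}{\sqrt{2+q}},\quad\sigma=\frac{\sigma_g}{\sqrt{\mu'}},\quad\Lambda=\frac{2\sigma_H}{\mu'},\quad K=\frac M{(\mu')^{3/2}},\quad\omega=0 .
\]
None of these quantities involves $\|\nabla^2f\|$.
\end{proof}

\end{document}
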